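\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\sos}[1]{\lVert#1\rVert_{\mathrm{sos}}}
\newcommand{\flt}[1]{\lVert#1\rVert_{\flat}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
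\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Exact completion of worst-case overcomplete tensors\\ with sum-of-squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that exactly completes a 3-tensor with $r$ incoherent components in $\R^n$ from $r\cdot\tilde O(n^{1.5})$ random entries, under deterministic conditions that allow $r$ to be of order $n^{5/4}$.
This number of entries was known to suffice for orthogonal components, which forces $r\le n$ (Potechin \& Steurer, 2017), and for independent random components (Kivva \& Potechin, 2020).
Our conditions are small pairwise inner products together with two spectral bounds, and the weights are arbitrary.
If the inner products are at most a small constant times $r^{-1/2}$, the spectral bounds are not needed.

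The algorithm also finds the components, and for this task both conditions are tight up to a constant factor.
In particular, we construct a tensor with two different decompositions into $n^{5/4}+n$ terms, each formed from mutually unbiased bases.
The main step of the analysis turns an approximate sum-of-squares bound on a trilinear form into one that is exactly tight at prescribed non-orthogonal points.
\end{abstract}

\tableofcontents

\section{Introduction}

Low-rank structure often makes it possible to fill in a large array from a few of its entries.
For matrices this is well understood: an incoherent $n$-by-$n$ matrix of rank $r$ can be recovered efficiently from $r\cdot\tilde O(n)$ random entries \cite{CR09,Gro11,Rec11}.
The proofs rely on the singular value decomposition, which supplies orthogonal components for free.
A 3-tensor
\begin{equation}\label{eq:X}
X=\sum_{s=1}^r\lambda_s\cdot u_s\otimes v_s\otimes w_s\in\R^n\otimes\R^n\otimes\R^n
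\end{equation}
usually has no decomposition that is orthogonal in every mode.
It may even be \emph{overcomplete}, meaning that $r>n$.

Previous guarantees for completing $X$ efficiently fall into three groups.
\begin{enumerate}
\item \emph{Approximate recovery.} Barak and Moitra \cite{BM16} handle arbitrary incoherent components with $r\cdot\tilde O(n^{1.5})$ entries (see also \cite{MS18}). Their bound grows without limit as the desired error goes to zero.
\item \emph{Exact recovery for deterministic components.} Potechin and Steurer \cite{PS17} show that $r\cdot\tilde O(n^{1.5})$ entries suffice if the components are incoherent and orthogonal. The iterative algorithms of \cite{XY19,CLPC19,LM20} relax orthogonality, but their bounds involve higher powers of $r$ and the conditioning of $X$. All of these results have $r\le n$.
\item \emph{Exact recovery for random components.} Kivva and Potechin \cite{KP20} show that $r\cdot\tilde O(n^{1.5})$ entries suffice for $r\le n^{1.5}/\polylog n$, provided that the $3r$ vectors are independent and uniform on the sphere.
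\end{enumerate}
In this work we remove the orthogonality assumption from the theorem of \cite{PS17}, while keeping its sample bound, its arbitrary weights and its worst-case components.
To our knowledge, this is the first exact completion guarantee for overcomplete 3-tensors under deterministic assumptions.

\paragraph{Sum-of-squares and overcomplete tensors.}
When all entries are observed, sum-of-squares decomposes random tensors with up to $n^{1.5}/\polylog n$ components \cite{GM15,MSS16}.
Ge and Ma \cite{GM15} observe along the way that one key error term can be bounded without using cancellations as long as $r\ll n^{1.25}$.
Their observation is the starting point of our analysis.
Deterministic conditions similar to ours appear in \cite{AGJ14}, where global convergence is shown for $r=O(n)$, and in the work of Li, Prater, Shen and Tang \cite{LPST16}.
The latter states that the decomposition \eqref{eq:X} attains the tensor nuclear norm for $r\le n^{17/16}/\polylog n$, and leaves completion for future work.
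(This norm is NP-hard to compute in general, and \cite{KP20} report a gap in the proof in the overcomplete range.)

\subsection{Results}

Throughout, $u_s,v_s,w_s$ are unit vectors, and $U,V,W$ are the $n$-by-$r$ matrices with these columns.
A unit vector is \emph{$\mu$-incoherent} if its squared entries are at most $\mu/n$.
Let $K_1,K_2,K_3$ be the Gram matrices of $\{v_s\otimes w_s\}$, $\{u_s\otimes w_s\}$ and $\{u_s\otimes v_s\}$.
We measure the distance from orthogonality by three parameters:
\begin{gather*}
\rho=\max_{s\ne t}\max\{|\iprod{u_s,u_t}|,|\iprod{v_s,v_t}|,|\iprod{w_s,w_t}|\},\\
\sigma=\max\{\norm U^2,\norm V^2,\norm W^2\},\qquad
\kappa=\max_{\ell}\norm{K_\ell^{-1}}.
\end{gather*}
We call $\rho$ the \emph{coherence} and $\sigma$ the \emph{frame bound}.
By ``$m$ random entries'' we mean that each entry is revealed independently with probability $\min\{1,m/n^3\}$.

\begin{theorem}[main]\label{thm:main}
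There are absolute constants $c_0,C_0>0$ and a polynomial-time algorithm with the following property.
Let $X$ be as in \eqref{eq:X}, with $\mu$-incoherent unit vectors and arbitrary nonzero real weights.
Suppose that one of the following conditions holds:
\begin{itemize}
\item[\textup{(I)}] $\kappa\sigma^2\rho\le c_0$ and $\sigma\le 2n^{1/4}$;
\item[\textup{(II)}] $r\rho^2\le c_0$ (in which case $\kappa\le2$).
\end{itemize}
Then, given $\mu$ and $m\ge r\cdot n^{1.5}\cdot(\kappa\mu\log n)^{C_0}$ random entries, the algorithm outputs $X$ with probability $1-n^{-\omega(1)}$.
It also outputs the $r$ terms of \eqref{eq:X} to any desired precision.
\end{theorem}

The running time is polynomial in $n$ and the bit length of the entries of $X$.
For the terms of \eqref{eq:X}, it is also polynomial in the number of bits of precision and in $\log\max_{s,t}|\lambda_s/\lambda_t|$.
The number of entries depends on none of these quantities except $n$.

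Orthogonal components have $\rho=0$ and $\sigma=\kappa=1$, so each of the two cases contains the setting of \cite{PS17}.
Case (II) allows the matrices $U,V,W$ to be singular and to have polynomially large norm.
Case (I) reaches the overcomplete range.
Its second inequality follows from the first when $r\ge2n$, because then $\rho^2\ge1/(2n)$ by the Welch bound.

\begin{corollary}
Suppose that $\mu$, $\kappa$, $\rho\sqrt n$ and $\sigma/(1+r/n)$ are at most polylogarithmic in $n$.
If $r\le n^{5/4}/\polylog n$, then $X$ can be completed exactly in polynomial time from $r\cdot\tilde O(n^{1.5})$ random entries.
\end{corollary}

The three modes may be correlated or equal, and the weights and their signs may depend on the components.
With all entries observed and $\mu=n$, our proof also shows that \eqref{eq:X} is the unique decomposition attaining the nuclear norm.
This raises the exponent $17/16$ of \cite{LPST16} to $5/4$, which is best possible by the next theorem.

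\begin{theorem}\label{thm:tight}
For infinitely many $n$ there are tensors of the following two kinds, where all vectors are $O(\log n)$-incoherent.
\begin{enumerate}
\item A tensor with two decompositions that share no term, each with unit weights and
$r=n^{5/4}+n$, $\rho=n^{-1/2}$, $\sigma=r/n$ and $\kappa\sigma^2\rho\le5/3$.
\item A tensor with infinitely many decompositions that have $r=2n$ and $r\rho^2\le3$.
\end{enumerate}
\end{theorem}

So if $c_0$ is replaced by $3$ in either condition, the terms are not determined even by all of $X$.
We prove Theorem~\ref{thm:tight} in Appendix~\ref{sec:tight}.
The construction also gives tensors that satisfy (I) with $r=\Omega(n^{5/4})$.

Theorem~\ref{thm:tight} concerns the components, and we do not know whether the \emph{entries} can be completed efficiently in the worst case for $n^{5/4}\ll r\ll n^{3/2}$.
For independent random components, \cite{KP20} cover that range and we do not.
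Also, the algorithm of \cite{PS17,KP20} uses degree 4 and does not need $\mu$, whereas ours uses a larger constant degree.

\section{Techniques}

We absorb signs into the $u_s$ so that all $\lambda_s>0$. This does not change $\mu,\rho,\sigma,\kappa$.

\paragraph{Uniqueness proof.}
Following \cite{PS17}, we look for a trilinear form $T$ that is supported on the observed entries and whose maximum over unit vectors is $1$, attained only at the components.
A sum-of-squares proof of this fact shows that a semidefinite program recovers $X$.
For orthogonal components, $T$ is a perturbation of $T_0=\sum_su_s\otimes v_s\otimes w_s$, which has the right maximizers.
Without orthogonality, the components are in general not even critical points of $T_0$.

\paragraph{From approximate to exact sum-of-squares proofs.}
Suppose that we have corrected $T_0$ to a nearby form $T$ with the right critical points.
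The method of \cite{GM15} proves $T\le1+\e$, but we need $T\le 1$.
A Taylor expansion gives the exact bound near one component.
Distinguishing a near and a far region, as in \cite{CF14,LPST16}, is not directly available in a low-degree proof.
In the orthogonal case, \cite{PS17} combine the local bounds through the identity $\sum_s\iprod{v_s,y}^2=1$ for an orthonormal basis.
We instead take trilinear forms $q_s$ that equal $1$ at component $s$ and $0$ at all others, and use
\[
1=(2-\norm q^2)\sum_sq_s^2+(1-\norm q^2)^2 .
\]
We multiply the $s$-th term by the local bound at component $s$, and the last term by the approximate global bound.
Every error then vanishes to second order at all components, and is absorbed by a gain of the same order.

\paragraph{Correcting the critical points.}
The correction solves a linear system with three unknown vectors per component.
We need each of these vectors to be short, so a bound on their total length is not enough.
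In case (I) we bound their maximum length by the spectral norm of the matrices they form, and vice versa.
The two bounds close up when $\kappa\sigma^2\rho$ is small.
In case (II) the form $T_0$ above can have a large spurious maximum, so we build both $T_0$ and the correction from a nearby orthonormal system.

\paragraph{Restricting to the observed entries.}
As in \cite{PS17}, we use the golfing scheme of \cite{Gro11,Rec11}.
We measure errors in a seminorm, so each round can be analyzed separately with the matrix Bernstein inequality.
A new difficulty is that the tensors we sample may concentrate on few fibers.
We therefore add coordinate bounds to the program, as in \cite{BM16}.
We also borrow two devices from semirandom refutation: separating heavy from light fibers \cite{AGK21} and diagonal reweighting \cite{HKM23}.

\section{Preliminaries}

We fix $\e=10^{-6}$, take $c_0$ sufficiently small in terms of $\e$, and assume that $n$ is large.
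We write $a\lesssim b$ if $a\le(\kappa\mu\log n)^{C}\,b$ for an absolute constant $C$ that does not depend on $C_0$.
``With high probability'' means with probability $1-n^{-\omega(1)}$.

Indices $s,t$ range over $[r]$ and $i,j,k$ over $[n]$.
We write $A(i)$ for row $i$ of a matrix $A$, and $\circ$ for the entrywise product.
For a tensor $T$, let $T(x,y,z)=\iprod{T,x\otimes y\otimes z}$, with dots marking free arguments.
A \emph{slice} of $T$ fixes one index and a \emph{fiber} fixes two.

Put $\tau=r/n$ and $\xi_s=u_s\otimes v_s\otimes w_s$, and let $G$ be the Gram matrix of the $\xi_s$.
Incoherence gives
\begin{equation}\label{eq:rows}
\norm{U(i)}^2\le\mu\tau,\qquad\norm{V(j)\circ W(k)}^2\le\mu^2\tau/n .
\end{equation}
The columns of $U^\top U$, $V^\top V$ and $W^\top W$ have norm at most $\sqrt\sigma$.
Bounding absolute row sums by Cauchy--Schwarz, and using $r=\norm U_F^2\le n\sigma$, we get
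\begin{equation}\label{eq:gram}
\norm{(K_\ell-I)e_s}\le\rho\sqrt\sigma,\qquad\norm{K_\ell}\le\sigma,\qquad\norm{G-I}\le\rho\sigma,\qquad\tau\le\sigma .
\end{equation}
In case (II) we have $\sigma\le1+r\rho$ and $\norm{K_\ell-I}\le r\rho^2\le c_0$.
So in both cases
\begin{equation}\label{eq:both}
\kappa\rho\sigma\le4\sqrt{c_0}\le\e .
\end{equation}

\paragraph{Sum-of-squares proofs.}
Let $\cA$ be a system of quadratic equations $h=0$ and inequalities $h\ge0$.
A degree-$D$ proof of $f\le f'$ from $\cA$ writes $f'-f$ as a sum of terms of degree at most $D$.
Each term is either a polynomial multiple of an equation, or a square times a (possibly empty) product of inequalities.
We then write $\cA\vdash f\le f'$.
Proofs of nonnegativity can be added and multiplied, and polynomials can be substituted for variables.
For vectors $a,b$ of polynomials, a matrix $M$ and a number $\eta>0$, the following need no axioms:
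\[
\iprod{a,b}\le\tfrac\eta2\norm a^2+\tfrac1{2\eta}\norm b^2,\qquad
\iprod{a,b}^2\le\norm a^2\norm b^2,\qquad\norm{Ma}^2\le\norm M^2\norm a^2 .
\]
Our proofs nest a bounded number of products and substitutions, so an absolute even constant $D$ bounds all degrees that occur.

A \emph{pseudo-measure} satisfying $\cA$ is a linear functional $L$ on polynomials of degree at most $D$ that is nonnegative on all terms of the above form.
It is a pseudo-expectation without the normalization $L(1)=1$.
It obeys $L(ff')^2\le L(f^2)L(f'^2)$.
Pseudo-measures form a convex cone with an $n^{O(D)}$-time separation oracle.

\paragraph{Concentration.}
We use the matrix Bernstein inequality \cite{Tro12} in the following form, which includes vectors.
Let $M_a$ be independent mean-zero matrices of dimensions $n^{O(1)}$.
Suppose that $\norm{M_a}\le R$, and that the \emph{variances} $\norm{\sum_a\E M_aM_a^\top}$ and $\norm{\sum_a\E M_a^\top M_a}$ are at most $R^2$.
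Then $\norm{\sum_aM_a}=O(R\log^2n)$ with high probability.

\section{Tensor completion algorithm}

Let $x,y,z$ be vectors of $n$ variables each, and let $\xi=x\otimes y\otimes z$. We use two systems of constraints:
\begin{align*}
\cA&=\{\norm x^2=\norm y^2=\norm z^2=1;\quad x_i^2,y_i^2,z_i^2\le2\mu/n\ \text{ for all }i\},\\
\cB&=\{\norm x^2,\norm y^2,\norm z^2\le1;\quad x_i^2,y_i^2,z_i^2\le6\mu/n\ \text{ for all }i\}.
\end{align*}

\begin{algorithm}[Exact completion based on constant-degree sum-of-squares]\label{alg}\mbox{}\\
\textbf{Input:} the bound $\mu$, a set $\Omega\subseteq[n]^3$, and the restriction $X_\Omega$ of $X$ to $\Omega$.\\
\textbf{Operation:} Among pseudo-measures $L$ that satisfy $\cA$ and $L(\xi)_\Omega=X_\Omega$, find one that minimizes $L(1)$. Output $L(\xi)$.
\end{algorithm}

The analysis compares the components to a \emph{reference system}.
It consists of unit vectors $\hat u_s,\hat v_s,\hat w_s\in\R^{n+r}$, where we view $\R^n$ as the first $n$ coordinates.
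With $\hat\rho$ and $\hat\sigma$ denoting its coherence and frame bound, it satisfies
\begin{equation}\label{eq:ref}
\hat\rho\,\hat\sigma^2\le\e,\qquad\norm{\hat u_s-u_s},\ \norm{\hat v_s-v_s},\ \norm{\hat w_s-w_s}\le\e .
\end{equation}
In case (I) we take the components themselves.
In case (II) we take the orthonormal system constructed in Section~\ref{sec:caseII}.
Let $\hat T=\sum_s\hat u_s\otimes\hat v_s\otimes\hat w_s$, and let $T_0$ be its restriction to $[n]^3$.

\begin{definition}\label{def:sos}
For a tensor $Z$, let $\sos Z$ be the infimum of all $\delta\ge0$ such that
\begin{enumerate}
\item for all $s$, the matrices $Z(u_s,\cdot,\cdot)$, $Z(\cdot,v_s,\cdot)$, $Z(\cdot,\cdot,w_s)$ have spectral norm at most $\delta$;
\item $\cB\vdash Z(x,y,z)\le\delta(\norm x^2+\norm y^2+\norm z^2)$ in degree 4.
\end{enumerate}
\end{definition}

This is a seminorm (for negative multiples, replace $x$ by $-x$).
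We have $\sos Z\le\norm Z_F$, because $Z(x,y,z)\le\frac12\norm Z_F(\norm x^2+\norm y^2\norm z^2)$.

\begin{definition}\label{def:cert}
A tensor $T$ is a \emph{certificate} for $\Omega$ if
\begin{enumerate}
\item every $E$ in the span of the $\xi_s$ satisfies $\norm E_F\le n\norm{E_\Omega}_F$;
\item $T$ is supported on $\Omega$;
\item $T(\cdot,v_s,w_s)=u_s$, $T(u_s,\cdot,w_s)=v_s$ and $T(u_s,v_s,\cdot)=w_s$ for all $s$;
\item $\sos{T-T_0}<\e$.
\end{enumerate}
\end{definition}

Theorem~\ref{thm:main} follows from the next two theorems, both stated under its hypotheses.

\begin{theorem}\label{thm:recovery}
If there is a certificate for $\Omega$, then Algorithm~\ref{alg} outputs $X$, and the terms of \eqref{eq:X} can be computed from its solution $L$ in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:exists}
With high probability there is a certificate for the set $\Omega$ of observed entries.
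\end{theorem}

\subsection{Certificates imply exact recovery}

Define the polynomials
\begin{gather*}
\psi_s=\iprod{\xi_s,\xi},\qquad d_s=3-\iprod{u_s,x}^2-\iprod{v_s,y}^2-\iprod{w_s,z}^2,\\
q=G^{-1}\psi,\qquad\theta=1-\norm q^2,\qquad\Phi=\theta^2+\sum_sq_s^2d_s .
\end{gather*}
In this subsection, every inequality between polynomials is a sum-of-squares proof from $\cA$.
We have $0\le d_s\le3$.
The identity $1-a^2b^2c^2=(1-a^2)+a^2(1-b^2)+a^2b^2(1-c^2)$ gives
\begin{equation}\label{eq:dist}
\norm{\xi-\psi_s\xi_s}^2=1-\psi_s^2\le d_s .
\end{equation}

\begin{proposition}\label{prop:gap}
Every certificate $T$ satisfies $\cA\vdash T(x,y,z)\le1-10^{-4}\,\Phi$.
\end{proposition}

We first show that the proposition implies recovery.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Let $\Lambda=\sum_s\lambda_s$.
The measure with mass $\lambda_s$ at $(u_s,v_s,w_s)$ is feasible, so an optimal $L$ has $L(1)\le\Lambda$.
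Conditions 2 and 3 give $L(T(x,y,z))=\iprod{T,X}=\Lambda$.
By Proposition~\ref{prop:gap}, $L(\Phi)=0$.
Hence $L(\theta^2)=0$, and by \eqref{eq:dist} also $L(\norm{q_s(\xi-\psi_s\xi_s)}^2)=0$ for all $s$.
Multiply $\xi$ and $\xi\otimes\xi$ by $1=\theta+\sum_sq_s^2$ and apply Cauchy--Schwarz to get
\begin{equation}\label{eq:moments}
L(\xi)=\sum_sL(q_s^2\psi_s)\,\xi_s,\qquad L(\xi\otimes\xi)=\sum_s\lambda'_s\,\xi_s\otimes\xi_s,\quad\text{where }\lambda'_s=L(q_s^2\psi_s^2).
\end{equation}
So $L(\xi)-X$ lies in the span of the $\xi_s$ and vanishes on $\Omega$. By condition 1 it is zero.

The polynomial $q_s$ is linear in $\xi$, with value $1$ at $\xi_s$ and $0$ at the other $\xi_t$.
Thus $L(q_s)=\lambda_s$ and $L(q_s^2)=\lambda_s'$, and so $\lambda'_s\ge\lambda_s^2/\Lambda>0$.
After regrouping modes, $L(\xi\otimes\xi)$ is the 3-tensor
\[
\sum_s\lambda'_s\,(v_s\otimes w_s)\otimes(u_s\otimes w_s)\otimes(u_s\otimes v_s).
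\]
Its three factor matrices have smallest singular value at least $\kappa^{-1/2}$.
Jennrich's algorithm decomposes a 3-tensor with linearly independent factors in polynomial time.
It amplifies input errors by a factor polynomial in the dimensions, the condition numbers and the ratio of the weights \cite{BCMV14}.
This yields the $\xi_s$ up to sign, and a linear system yields the weights.

It remains to account for numerical precision.
The functionals that obey the three sphere equations form a linear space.
It is spanned by evaluations at rational points of polynomial bit length on the spheres near $x=y=z=n^{-1/2}(1,\dots,1)$.
These points satisfy $\cA$, which is the reason for the factor $2$ in its definition.
So the cone of pseudo-measures contains a ball of radius $2^{-\poly(n)}$ in this space, centered at a point with $L(1)=1$.
All moments are bounded by $L(1)$.
Proposition~\ref{prop:gap} gives $|T(x,y,z)|\le1$ for all vectors with entries $\pm n^{-1/2}$.
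Averaging the square shows that $\norm T_F\le n^{1.5}$, and so $\Lambda\le n^{1.5}\norm{X_\Omega}_F$.

For $\eta>0$, apply the ellipsoid method \cite{GLS88} to $L(1)$ plus a large multiple of $\norm{(L(\xi)-X)_\Omega}_1$.
In time polynomial in the input size and $\log(1/\eta)$, it finds a pseudo-measure with $L(1)\le\Lambda+\eta$ and $\norm{(L(\xi)-X)_\Omega}_F\le\eta$.
The argument above now gives $L(\Phi)\le n^{O(1)}\eta$.
Both identities in \eqref{eq:moments}, and then $L(\xi)=X$, hold up to error $n^{O(1)}\sqrt{\eta(\Lambda+\eta)}$.
We take $\eta$ exponentially small and round the entries by continued fractions.
\end{proof}

We prove Proposition~\ref{prop:gap} through four lemmas.
Let $\alpha=\hat U^\top x$, $\beta=\hat V^\top y$, $\gamma=\hat W^\top z$ and $\hat\psi=\alpha\circ\beta\circ\gamma$, so that $T_0(x,y,z)=\sum_s\hat\psi_s$.
Call a vector $b$ of $r$ polynomials \emph{tame} if $\cA$ proves $\norm b^2\le\hat\sigma$ and $b_s^2\le1$ for all $s$.
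The vectors $\alpha,\beta,\gamma$ are tame, and so are entrywise products of tame vectors.
The first two lemmas adapt the argument of \cite{GM15}.

\begin{lemma}\label{lem:cross}
Let $M,M'\in\{\hat U,\hat V,\hat W\}$.
\begin{enumerate}
\item If $a,b,a',b'$ are tame, then $\iprod{M(a\circ b),M(a'\circ b')}\le\iprod{a\circ b,a'\circ b'}+\e$.
\item If $b$ is tame and $h$ is any vector of polynomials, then
\[
\norm{b\circ M'^\top h}^2\le(1+\e)\norm h^2,\qquad\norm{M(b\circ M'^\top h)}^2\le(1+2\e)\norm h^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\ne t$ we have $(M^\top M)_{st}\,a_sb_sa'_tb'_t\le\frac{\hat\rho}2(a_s^2b_t'^2+b_s^2a_t'^2)$. So for arbitrary vectors,
\begin{equation}\label{eq:cross}
\iprod{M(a\circ b),M(a'\circ b')}\le\iprod{a\circ b,a'\circ b'}+\tfrac{\hat\rho}2\big(\norm a^2\norm{b'}^2+\norm b^2\norm{a'}^2\big).
\end{equation}
This gives part 1.
For part 2, let $a=b\circ M'^\top h$.
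By \eqref{eq:cross} and tameness, $\norm{M'(a\circ b)}^2\le(1+\e)\norm a^2$. Therefore
\[
\norm a^2=\iprod{h,M'(a\circ b)}\le\tfrac{1+\e}2\norm h^2+\tfrac12\norm a^2 ,
\]
which is the first bound.
Then \eqref{eq:cross} gives $\norm{Ma}^2\le\norm a^2+\hat\rho\norm b^2\norm{M'^\top h}^2\le(1+2\e)\norm h^2$.
\end{proof}

From now on let $f=1-T(x,y,z)$ and $Z=T-T_0$.

\begin{lemma}[Global bound]\label{lem:global}
The polynomial $\bar f=f+4\e$ satisfies $\bar f\ge0$ and $\sum_s\hat\psi_s^4+325\bar f\ge\frac23$.
\end{lemma}

\begin{proof}
Let $f_0=1+\e-T_0(x,y,z)$.
Since $Z(x,y,z)\le3\e$, we have $\bar f\ge f_0$.
Lemma~\ref{lem:cross} gives $\norm{x-\hat U(\beta\circ\gamma)}^2\le2f_0$, so $f_0\ge0$.
If $g=b\circ\gamma$ with $b$ tame, then the same lemma gives $\norm{\hat Ug}^2\le2$ and
\[
\iprod{\alpha,g}=\iprod{x-\hat U(\beta\circ\gamma),\hat Ug}+\iprod{\hat U(\beta\circ\gamma),\hat Ug}\le\iprod{\beta\circ\gamma,g}+\ell,
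\]
where $\ell=36f_0+\frac1{36}+\e$.
In the same way, $\iprod{\beta,g}\le\iprod{\alpha\circ\gamma,g}+\ell$ and $\iprod{\gamma,g}\le\iprod{\alpha\circ\beta,g}+\ell$.
For $h\in\{1,2,3\}$, apply these three bounds with $g_s=\hat\psi_s^{h-1}\beta_s\gamma_s$, $g_s=\hat\psi_s^{h-1}\beta_s\gamma_s^2$ and $g_s=\hat\psi_s^h\gamma_s$, respectively:
\[
\sum_s\hat\psi_s^h\le\sum_s\hat\psi_s^{h-1}\beta_s^2\gamma_s^2+\ell\le\sum_s\hat\psi_s^h\gamma_s^2+2\ell\le\sum_s\hat\psi_s^{h+1}+3\ell .
\]
Hence $1+\e-f_0\le\sum_s\hat\psi_s^4+9\ell$, that is, $\sum_s\hat\psi_s^4+325f_0\ge\frac34-8\e$.
\end{proof}

\begin{lemma}[Local bound]\label{lem:local}
For every $s$, the polynomial $f_s=f+8\e d_s$ satisfies $f_s\ge\frac16\psi_s^2d_s$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cross}, applied to constant vectors, shows that $\hat T$ is at most $2$ on unit vectors.
So $\norm{\hat T(u_s-\hat u_s,\cdot,\cdot)}\le2\e$.
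We also have $\norm{\hat T(\hat u_s,\cdot,\cdot)-\hat v_s\hat w_s^\top}\le\hat\rho\hat\sigma\le\e$, $\norm{\hat v_s\hat w_s^\top-v_sw_s^\top}\le2\e$ and $\norm{Z(u_s,\cdot,\cdot)}\le\e$. Thus
\begin{equation}\label{eq:hess}
\norm{T(u_s,\cdot,\cdot)-v_sw_s^\top}\le6\e ,
\end{equation}
and likewise in the other two modes.

Let $a=\iprod{u_s,x}$, $b=\iprod{v_s,y}$, $c=\iprod{w_s,z}$, and let $x'=x-au_s$, $y'=y-bv_s$, $z'=z-cw_s$.
Then $\norm{x'}^2=1-a^2$ and $x_i'^2\le2x_i^2+2a^2\mu/n\le6\mu/n$, and similarly for $y',z'$.
So $\cA$ proves that $(x',y',z')$ satisfies $\cB$.
By condition 3, the terms with exactly one primed argument vanish, and
\[
T(x,y,z)=abc+a\,T(u_s,y',z')+b\,T(x',v_s,z')+c\,T(x',y',w_s)+T(x',y',z').
\]
By \eqref{eq:hess}, $a\,T(u_s,y',z')\le3\e(\norm{y'}^2+\norm{z'}^2)$.
So the three middle terms sum to at most $6\e d_s$.
By condition 4 and Lemma~\ref{lem:cross},
\[
Z(x',y',z')\le\e d_s,\qquad T_0(x',y',z')=\iprod{x',\hat U(\hat V^\top y'\circ\hat W^\top z')}\le\tfrac12\norm{x'}^2+(\tfrac12+\e)\norm{z'}^2 .
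\]
Finally $abc\le\frac12(a^2+b^2c^2)$.
Adding these bounds gives
\[
f_s\ge\tfrac12c^2(1-b^2)\ge\tfrac12\psi_s^2(1-b^2).
\]
By symmetry, the same holds with $1-a^2$ or $1-c^2$ in the last expression.
We average the three bounds.
\end{proof}

\begin{lemma}\label{lem:q}
We have $\norm q^2\le\frac32$, $\Phi\le30d_t$ for every $t$, and $4\sum_sq_s^2\psi_s^2+325\bar f\ge\frac12$.
\end{lemma}

\begin{proof}
By \eqref{eq:gram} and \eqref{eq:both}, $\norm{G-I}\le\e$.
The linear map $\xi\mapsto q$ sends $\xi_t$ to $e_t$ and has squared norm $\norm{G^{-1}}\le\frac32$.
So $\norm q^2\le\frac32$, and $\norm{q-\psi_te_t}^2\le2d_t$ by \eqref{eq:dist}. Hence
\[
\sum_sq_s^2d_s\le\tfrac32d_t+3\sum_{s\ne t}q_s^2\le8d_t .
\]
Moreover, $\theta=(1-\psi_t^2)-\iprod{q-\psi_te_t,\,q+\psi_te_t}$ and $\norm{q+\psi_te_t}^2\le5$.
So $\theta^2\le2d_t+20d_t$, which proves the second claim.

For the last claim, $(\hat\psi_s-\psi_s)^2\le9\e^2$ by \eqref{eq:ref}, and $\norm{\psi-q}^2=\norm{(G-I)q}^2\le2\e^2$.
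So $\hat\psi_s^2\le2\psi_s^2+18\e^2$ and $\hat\psi_s^2\le2q_s^2+44\e^2$.
Also $\norm\psi^2\le2$, and $\norm{\hat\psi}^2\le2$ by Lemma~\ref{lem:cross}. Therefore
\[
\sum_s\hat\psi_s^4\le2\sum_s\hat\psi_s^2\psi_s^2+36\e^2\le4\sum_sq_s^2\psi_s^2+212\e^2 .
\]
Now apply Lemma~\ref{lem:global}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We have $1=(1+\theta)\norm q^2+\theta^2$ and $\frac12\le1+\theta\le2$. Since $f_s\ge0$,
\[
f=(1+\theta)\sum_sq_s^2(f_s-8\e d_s)+\theta^2(\bar f-4\e)\ \ge\ \tfrac12\sum_sq_s^2f_s+\theta^2\bar f-16\e\,\Phi .
\]
We bound $f_s$ in two ways.
Lemmas~\ref{lem:local} and~\ref{lem:q} give $f_s\ge\frac1{180}\psi_s^2\Phi$.
Since $0\le d_s\le3$, we also have $f_s\ge\frac13d_sf_s\ge\frac13d_s(\bar f-4\e)$.
Substituting the average of these bounds and using $\bar f\ge0$, we obtain
\[
f\ \ge\ \Phi\cdot\Big(\tfrac1{720}\sum_sq_s^2\psi_s^2+\tfrac1{12}\bar f-17\e\Big)\ \ge\ \Phi\cdot\big(\tfrac1{7800}-17\e\big)\ \ge\ 10^{-4}\,\Phi .
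\]
The middle step uses the last claim of Lemma~\ref{lem:q}, divided by $3900$.
\end{proof}

\subsection{Constructing the certificate $T$}

Let $\cP$ be the space of triples $\Delta=(A,B,C)$ of $n$-by-$r$ matrices whose columns satisfy $\iprod{a_s,u_s}=\iprod{b_s,v_s}=\iprod{c_s,w_s}$ for all $s$.
We call this common value $\pi_s$. Define
\begin{align*}
J\Delta&=\sum_s\big(a_s\otimes v_s\otimes w_s+u_s\otimes b_s\otimes w_s+u_s\otimes v_s\otimes c_s\big),\\
J^*S&=\big(S(\cdot,v_s,w_s),\ S(u_s,\cdot,w_s),\ S(u_s,v_s,\cdot)\big)_{s\in[r]} .
\end{align*}
The map $J^*$ takes values in $\cP$ and is the adjoint of $J$.
Condition 3 of Definition~\ref{def:cert} says that $J^*T=(U,V,W)$.

For $g=(g_1,g_2,g_3)\in\cP$, let $\col(g)$, $\row(g)$ and $\op(g)$ be the largest column norm, row norm and spectral norm among the three matrices.
For a tensor $S$, let $\mathrm{slice}(S)$, $\mathrm{fiber}(S)$ and $\mathrm{entry}(S)$ be the largest Euclidean norm of a slice, a fiber and an entry.
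The construction tracks the following two norms.
In case (I),
\[
|g|=\max\Big\{\sigma\col(g),\ \frac{\row(g)}{\sqrt\tau},\ \frac{\op(g)}{\sqrt\sigma}\Big\},\qquad
\flt S=\max\Big\{\frac{\mathrm{slice}(S)}{\sqrt\tau},\ \frac{\mathrm{fiber}(S)}{\sqrt{\sigma\tau/n}},\ \frac{\mathrm{entry}(S)}{\tau/\sqrt n}\Big\}.
\]
In case (II),
\[
|g|=\max\Big\{\col(g),\ \frac{\row(g)}{\sqrt\tau}\Big\},\qquad\flt S=\frac{\mathrm{slice}(S)}{\sqrt\tau}.
\]
In both cases $\norm S_F\le\sqrt r\,\flt S$.
We alternate between two steps, which we analyze in Sections~\ref{sec:interp} and~\ref{sec:sampling}.

\begin{proposition}[Interpolation]\label{prop:interp}\mbox{}
\begin{enumerate}
\item For every $g\in\cP$ there is a tensor $S$ with $J^*S=g$ and $\sos S+\flt S\lesssim|g|$.
\item There is a tensor $T^*$ with $J^*T^*=(U,V,W)$, $\sos{T^*-T_0}\le\e/2$ and $\flt{T^*}\lesssim1$.
\end{enumerate}
\end{proposition}

For $0<\zeta\le1$, a \emph{$\zeta$-sample} is a set $\Omega$ that contains each entry independently with probability $p=\tau/(\zeta^2\sqrt n)$, where we assume $p\le1$.
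Let $R_\Omega S=S_\Omega/p$, with zeros outside $\Omega$.

\begin{proposition}[Sampling]\label{prop:sample}
Let $S$ be a fixed tensor and $\Omega$ a $\zeta$-sample.
With high probability there is a tensor $S'$ supported on $\Omega$ with $\sos{S'-S}+|J^*(S'-S)|\lesssim\zeta\flt S$.
\end{proposition}

The next lemma removes the error that remains after the last round.
Let $P$ be the orthogonal projector onto $J\cP$.

\begin{lemma}[Final correction]\label{lem:final}
With high probability, a $\zeta$-sample $\Omega$ satisfies $\norm{PR_\Omega P-P}\lesssim\zeta$.
\end{lemma}

\begin{proof}
Let $\Delta\in\cP$.
The first of the three sums in $J\Delta$ has squared norm $\operatorname{tr}(AK_1A^\top)\ge\norm A_F^2/\kappa$.
Its inner product with the second sum is
\[
\sum_s\pi_s^2+\sum_{s\ne t}\iprod{a_s,u_t}\iprod{v_s,b_t}\iprod{w_s,w_t}\ge-\rho\norm{U^\top A}_F\norm{V^\top B}_F\ge-\rho\sigma\norm A_F\norm B_F .
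\]
By symmetry and \eqref{eq:both}, $\norm{J\Delta}_F^2\ge(1/\kappa-2\rho\sigma)\norm\Delta_F^2\ge\norm\Delta_F^2/(2\kappa)$.
So by \eqref{eq:rows}, every coordinate tensor $e$ satisfies $\norm{Pe}_F^2\le2\kappa\norm{J^*e}_F^2\le6\kappa\mu^2\tau/n$.
Now
\[
PR_\Omega P-P=\sum_e\big(\mathbf 1[e\in\Omega]/p-1\big)(Pe)(Pe)^\top .
\]
The norms of the terms and the variance are at most $\max_e\norm{Pe}_F^2/p\lesssim\zeta^2$.
Apply Bernstein's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exists}]
If $m\ge n^3$, then $T^*$ is a certificate.
Otherwise let $h=\lceil2\log_2n\rceil$ and $\zeta^2=(h+1)rn^{1.5}/m$, so that $p=m/((h+1)n^3)$.
By coupling, we may assume that $\Omega$ contains independent $\zeta$-samples $\Omega_0,\dots,\Omega_h$.
By choosing $C_0$ large we make $\zeta$ smaller than any fixed power of $1/(\kappa\mu\log n)$.

Let $S_0=T^*$.
For $0\le a<h$, let $S'_a$ be given by Proposition~\ref{prop:sample} for $S_a$ and $\Omega_a$.
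Then let $S_{a+1}$ be given by Proposition~\ref{prop:interp} for $g=J^*(S_a-S'_a)$.
Each $S_a$ is independent of $\Omega_a$. So with high probability, for all $a<h$,
\[
\sos{S'_a-S_a}+\sos{S_{a+1}}+\flt{S_{a+1}}\lesssim\zeta\flt{S_a}.
\]
In particular $\flt{S_a}\le2^{-a}\flt{T^*}$.

By Lemma~\ref{lem:final}, with high probability $\norm{PR_{\Omega_h}P-P}\le\frac12$.
Then $\norm{E_\Omega}_F^2\ge\frac p2\norm E_F^2$ for all $E\in J\cP$.
Since $\xi_s\in J\cP$ and $p\ge n^{-1.5}$, condition 1 holds.
Let $Y=R_{\Omega_h}(PR_{\Omega_h}P)^{-1}PS_h$, with the inverse taken on $J\cP$.
Then $PY=PS_h$, so $J^*Y=J^*S_h$. Also
\[
\sos Y\le\norm Y_F\le\tfrac2p\sqrt r\,\flt{S_h}\le2\zeta^2n^{1.5}\,2^{-h}\flt{T^*}\lesssim\zeta .
\]
Let $T=\sum_{a<h}S'_a+Y$. It is supported on $\Omega$.
Since $J^*S'_a=J^*S_a-J^*S_{a+1}$, we have $J^*T=J^*T^*=(U,V,W)$.
Finally,
\[
T-T^*=\sum_{a<h}(S'_a-S_a)+\sum_{0<a<h}S_a+Y .
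\]
Summing the geometric series gives $\sos{T-T^*}\lesssim\zeta$.
For large $C_0$ we get $\sos{T-T^*}<\e/2$, which proves condition 4.
\end{proof}

\section{Interpolation bounds}\label{sec:interp}

In this section we prove Proposition~\ref{prop:interp}.
Both cases use the following bound, and its versions with the modes permuted.

\begin{lemma}\label{lem:tangent}
If $\norm{a_s}\le\delta$ for all $s$ and $\norm{V'}^2,\norm{W'}^2\le\sigma'$, then $\sos{\sum_sa_s\otimes v'_s\otimes w'_s}\le\delta\sigma'$.
\end{lemma}

\begin{proof}
There is a degree-4 proof, without axioms, of
\[
\sum_s\iprod{a_s,x}\iprod{v'_s,y}\iprod{w'_s,z}\le\frac\delta2\sum_s\big(\iprod{v'_s,y}^2+\norm x^2\iprod{w'_s,z}^2\big)\le\frac{\delta\sigma'}2\big(\norm y^2+\norm x^2\norm z^2\big).
\]
This implies both parts of Definition~\ref{def:sos}.
\end{proof}

\subsection{Bounds in case (I)}

\begin{lemma}\label{lem:apriori}
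Let $\Delta\in\cP$, $g=J^*J\Delta$ and $\omega_0=\max_\ell\norm{g_\ell K_\ell^{-1}}$. Then
\[
\col(\Delta)\le2\col(g)+6\rho\sqrt\sigma\,\omega_0,\qquad\op(\Delta)\le\omega_0+4\kappa\sigma^{1.5}\col(\Delta).
\]
In particular, $J^*J$ is a bijection of $\cP$.
\end{lemma}

\begin{proof}
Write $\delta=\col(\Delta)$ and $\omega=\op(\Delta)$. Expanding the definitions gives
\begin{equation}\label{eq:normal}
g_1=AK_1+2U\diag(\pi)+U(M+M').
\end{equation}
Here $M,M'$ have zero diagonal, and $M_{ts}=\iprod{b_t,v_s}\iprod{w_t,w_s}$ and $M'_{ts}=\iprod{v_t,v_s}\iprod{c_t,w_s}$ for $t\ne s$.
Column $s$ of $M$ has norm at most $\rho\norm{B^\top v_s}\le\rho\omega$.
For unit vectors $h,h'\in\R^r$,
\[
\iprod{h,Mh'}^2\le\Big(\sum_{s,t}h_t^2\iprod{b_t,v_s}^2\Big)\Big(\sum_{s,t}h_s'^2\iprod{w_t,w_s}^2\Big)\le\sigma\delta^2\cdot\sigma ,
\]
so $\norm M\le\sigma\delta$. The same bounds hold for $M'$.

Multiplying \eqref{eq:normal} by $K_1^{-1}$ gives $\norm A\le\omega_0+4\kappa\sigma^{1.5}\delta$.
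By symmetry, this proves the second claim.
Next, $\norm{a_s}\le\norm{a_s+2\pi_su_s}$ because $\pi_s=\iprod{a_s,u_s}$. Column $s$ of \eqref{eq:normal} reads
\[
a_s+2\pi_su_s=g_1e_s-A(K_1-I)e_s-U(M+M')e_s .
\]
By \eqref{eq:gram} and symmetry,
\[
\delta\le\col(g)+3\rho\sqrt\sigma\,\omega\le\col(g)+3\rho\sqrt\sigma\,\omega_0+12\kappa\sigma^2\rho\,\delta .
\]
Since $12\kappa\sigma^2\rho\le\frac12$, the first claim follows.
\end{proof}

The tensor $T_0$ may have slices that are too large.
The next lemma shows that the correction removes them.

\begin{lemma}\label{lem:flat}
Let $S=\chi T_0+J\Delta$ with $\chi\in\{0,1\}$ and $\Delta\in\cP$.
If $\sigma\col(\Delta)\lesssim1$, $\op(\Delta)\lesssim\sqrt\sigma$ and $\row(J^*S)\lesssim\sqrt\tau$, then $\flt S\lesssim1$.
\end{lemma}

\begin{proof}
Let $A'=A+\chi U$, and let $\cK$ be the matrix with columns $v_s\otimes w_s$.
Its singular values are at least $\kappa^{-1/2}$.
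The slice $S_i=S(e_i,\cdot,\cdot)$, viewed as a vector, equals $\cK A'(i)+Q_i$, where
\[
Q_i=B\diag(U(i))W^\top+V\diag(U(i))C^\top .
\]
By \eqref{eq:rows}, $\norm{Q_i}_F\le2\sqrt\sigma\col(\Delta)\sqrt{\mu\tau}\lesssim\sqrt\tau$.
The vector $\cK^\top S_i$ is a row of $J^*S$.
So the projection of $S_i$ onto the range of $\cK$ has norm at most $\sqrt\kappa\row(J^*S)\lesssim\sqrt\tau$.
This projection differs from $\cK A'(i)$ by at most $\norm{Q_i}_F$.
Hence $\cK A'(i)$ has norm $\lesssim\sqrt\tau$, and then so do $S_i$, $A'(i)$ and $A(i)$.
By symmetry, the same holds for all slices of $S$ and all rows of $B$ and $C$.

The fibers in the first mode are
\[
S(\cdot,e_j,e_k)=A'\big(V(j)\circ W(k)\big)+U\big(B(j)\circ W(k)+V(j)\circ C(k)\big).
\]
By incoherence, both vectors in parentheses have norm $\lesssim\sqrt{\tau/n}$.
The matrices $A'$ and $U$ have spectral norm $\lesssim\sqrt\sigma$ and rows of norm $\lesssim\sqrt\tau$.
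So the fiber has norm $\lesssim\sqrt{\sigma\tau/n}$ and entries $\lesssim\tau/\sqrt n$.
The other modes are symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp} in case \textup{(I)}]
For part 1, assume $|g|=1$ and solve $J^*J\Delta=g$.
Since $\omega_0\le\kappa\sqrt\sigma$, Lemma~\ref{lem:apriori} gives $\sigma\col(\Delta)\le3$ and $\op(\Delta)\le13\kappa\sqrt\sigma$.
Apply Lemmas~\ref{lem:tangent} and~\ref{lem:flat} to $S=J\Delta$.

For part 2, solve $J^*J\Delta=g$ for $g=(U,V,W)-J^*T_0$, and let $T^*=T_0+J\Delta$.
Here $g_1=U(I-K_1)$ and $g_1K_1^{-1}=U(K_1^{-1}-I)$.
So $\col(g)\le\rho\sigma$ and $\omega_0\le\kappa\sqrt\sigma$.
Lemma~\ref{lem:apriori} gives $\sigma\col(\Delta)\le8\kappa\sigma^2\rho\le8c_0$ and $\op(\Delta)\le2\kappa\sqrt\sigma$.
By Lemma~\ref{lem:tangent}, $\sos{T^*-T_0}\le24c_0\le\e/2$.
Since $\row(J^*T^*)\le\sqrt{\mu\tau}$, Lemma~\ref{lem:flat} gives $\flt{T^*}\lesssim1$.
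\end{proof}

\subsection{Bounds in case (II)}\label{sec:caseII}

We first construct the reference system, using a truncated form of L\"owdin's symmetric orthogonalization \cite{Low50}.
Let $\eta=\sqrt{c_0}$, and let $\phi(a)=\min\{1,a^{-1/2}\}$ with $\phi(0)=1$. Put
\[
\tilde U=U\phi(U^\top U),\qquad\hat U=\begin{pmatrix}\tilde U\\(I-\tilde U^\top\tilde U)^{1/2}\end{pmatrix},\qquad F_U=\tilde U^\top U-I ,
\]
and make the same definitions for $V$ and $W$.
Then $\norm{\tilde U}\le1$, $\norm{\tilde U(i)}\le\norm{U(i)}\le\sqrt{\mu\tau}$, and $\hat U$ has orthonormal columns.
The matrix $F_U$ is symmetric.
Since $|a\phi(a)-1|\le|a-1|$ for $a\ge0$, we have $F_U^2\preceq(U^\top U-I)^2$. Therefore
\[
\norm{F_Ue_s}\le\rho\sqrt r\le\eta,\qquad\norm{\tilde u_s-u_s}^2\le\norm{\hat u_s-u_s}^2=-2(F_U)_{ss}\le2\eta .
\]
So \eqref{eq:ref} holds, and $T_0=\sum_s\tilde u_s\otimes\tilde v_s\otimes\tilde w_s$.

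\begin{proof}[Proof of Proposition~\ref{prop:interp} in case \textup{(II)}]
Define $\tilde J$ on $\cP$ like $J$, with $\tilde u_s,\tilde v_s,\tilde w_s$ in place of $u_s,v_s,w_s$.
Let $M=(I+F_V)\circ(I+F_W)$.
The matrix $M-I$ is symmetric with absolute column sums at most $2\eta+\eta^2\le3\eta$, so also $\norm{M-I}\le3\eta$.

Let $\Delta\in\cP$, $\delta=\col(\Delta)$, $S=\tilde J\Delta$ and $g=J^*S$. Then
\[
g_1e_s=AMe_s+2\pi_s\tilde u_s+\tilde U\big(B^\top v_s\circ F_We_s+C^\top w_s\circ F_Ve_s\big).
\]
The entries of $B^\top v_s$ and $C^\top w_s$ are at most $\delta$ in absolute value.
So $g_1e_s$ differs from $a_s+2\pi_su_s$ by at most $(3\eta+2\sqrt{2\eta}+2\eta)\delta\le\delta/2$.
Since $\norm{a_s}\le\norm{a_s+2\pi_su_s}$, symmetry gives $\delta\le2\col(g)$.
Thus $J^*\tilde J$ is a bijection of $\cP$, and every $g\in\cP$ arises in this way.
By Lemma~\ref{lem:tangent},
\begin{equation}\label{eq:sosII}
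\sos S\le6\col(g).
\end{equation}
The slice $S(e_i,\cdot,\cdot)$ equals $\tilde V\diag(A(i))\tilde W^\top+Q_i$, where
\[
Q_i=B\diag(\tilde U(i))\tilde W^\top+\tilde V\diag(\tilde U(i))C^\top,\qquad\norm{Q_i}_F\le2\delta\sqrt{\mu\tau}.
\]
With $\cK$ as in the proof of Lemma~\ref{lem:flat}, we have $g_1(i)=MA(i)+\cK^\top Q_i$ and $\norm\cK^2=\norm{K_1}\le2$.
So $\norm{A(i)}\lesssim\sqrt\tau\,|g|$.
The slice has norm at most $\norm{A(i)}+\norm{Q_i}_F\lesssim\sqrt\tau\,|g|$.
The other modes are symmetric, which proves part 1.

For part 2, take $g=(U,V,W)-J^*T_0$ and $T^*=T_0+S$.
Here $g_1=U-\tilde UM$, so $\col(g)\le\sqrt{2\eta}+3\eta$ and $\row(g)\le3\sqrt{\mu\tau}$.
By \eqref{eq:sosII}, $\sos{T^*-T_0}\le\e/2$.
The slices of $T_0$ have norm at most $\sqrt{\mu\tau}$, so $\flt{T^*}\lesssim1$.
\end{proof}

\section{Norm bounds for sampled tensors}\label{sec:sampling}

In this section we prove Proposition~\ref{prop:sample}.

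\begin{lemma}\label{lem:noise}
Let $N$ be a tensor with independent mean-zero entries in $[-1,1]$.
Suppose that the variances $\nu_{ijk}$ of the entries sum to at most $\sqrt n$ on every slice.
Then $\sos N\lesssim1$ with high probability.
\end{lemma}

\begin{proof}
The matrix $N(u_s,\cdot,\cdot)=\sum_{ijk}N_{ijk}\,u_s(i)\,e_je_k^\top$ has terms of norm at most $1$ and variances at most $\mu/\sqrt n$.
Bernstein's inequality, symmetry and a union bound give part 1 of Definition~\ref{def:sos}.

For part 2, a dot in a subscript of $\nu$ denotes summation over that index.
Call a fiber \emph{heavy} if its variances sum to more than $1$.
Assign each entry that lies in a heavy fiber to the mode of one such fiber.
This splits $N$ into three heavy pieces and a remaining light piece.
For each piece $N'$ we show, after permuting the modes if necessary, that
\begin{equation}\label{eq:goal}
\cB\vdash\norm{N'(\cdot,y,z)}^2\le R'\norm z^2\quad\text{in degree 4, with }R'\lesssim1 .
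\end{equation}
This suffices, because $N'(x,y,z)\le\frac12\norm x^2+\frac12\norm{N'(\cdot,y,z)}^2$.

\emph{A heavy piece.}
Say that $N'$ is supported on heavy fibers $(\cdot,j,k)$.
Consider the matrix with rows $i$, columns indexed by the heavy pairs $(j,k)$, and entries $N'_{ijk}/\sqrt{\nu_{\cdot jk}}$.
Its entries are bounded by $1$.
Their variances sum to at most $1$ in each column and at most $\sqrt n$ in each row.
So with high probability its squared norm is at most $R\sqrt n$, where $R=O(\log^4n)$.
Since $\sum_j\nu_{\cdot jk}\le\sqrt n$,
\[
\cB\vdash\norm{N'(\cdot,y,z)}^2\le R\sqrt n\sum_{j,k}\nu_{\cdot jk}\,y_j^2z_k^2\le6\mu R\norm z^2 .
\]

\emph{The light piece.}
Now let $\nu$ denote the variances of the light piece $N'$. They sum to at most $1$ on every fiber.
With high probability, each slice $N'_i=N'(e_i,\cdot,\cdot)$ satisfies $\norm{N'_i}^2\le R$.
As in \cite{FO07,BM16,PS17}, we use the symmetric matrices
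\[
M_i[(j,k),(j',k')]=N'_{ijk'}N'_{ij'k}.
\]
They satisfy $\norm{M_i}=\norm{N'_i}^2$ and $\sum_i\iprod{y\otimes z,M_i(y\otimes z)}=\norm{N'(\cdot,y,z)}^2$.
The matrix $\sum_i\E M_i$ is diagonal with entries $\nu_{\cdot jk}\le1$. Next,
\[
\E M_i^2[(j,k),(j'',k'')]=\sum_{j',k'}\E\,N'_{ijk'}N'_{ij'k}N'_{ij''k'}N'_{ij'k''}.
\]
A term is nonzero only if its four positions coincide in pairs, and each of the three pairings forces $(j,k)=(j'',k'')$.
So $\E M_i^2$ is diagonal, with entries at most $\nu_{ij\cdot}\nu_{i\cdot k}+\nu_{ijk}$.
Hence the entries $\Gamma_{jk}$ of the diagonal matrix $\Gamma=I+\sum_i\E M_i^2$ satisfy
\[
\sum_j\Gamma_{jk}\le n+\sum_i\nu_{i\cdot\cdot}\,\nu_{i\cdot k}+\nu_{\cdot\cdot k}\le3n .
\]
Let $\bar M_i=\Gamma^{-1/2}M_i\Gamma^{-1/2}\cdot\mathbf 1[\norm{M_i}\le R]$.
These matrices are independent and have norm at most $R$.
Since $\Gamma\succeq I$, we have $\sum_i\E\bar M_i^2\preceq\Gamma^{-1/2}(\Gamma-I)\Gamma^{-1/2}\preceq I$.
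Since $\norm{M_i}\le n^2$ always, we have $\norm{\sum_i\E\bar M_i}\le1+n^{-\omega(1)}$.
By Bernstein's inequality, with high probability $\norm{\sum_i\bar M_i}\le R''$ for some $R''\lesssim1$, and no matrix is truncated.
Then $\sum_iM_i\preceq R''\Gamma$, and
\[
\cB\vdash\norm{N'(\cdot,y,z)}^2\le R''\sum_{j,k}\Gamma_{jk}\,y_j^2z_k^2\le18\mu R''\norm z^2 .
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Assume $\flt S=1$.
Let $H$ consist of the entries of $S$ with absolute value greater than $\zeta p$, and let $S'=R_\Omega(S-H)$. Then
\[
S'-S=\zeta N-H,\qquad\text{where }N=\zeta^{-1}(R_\Omega-I)(S-H).
\]

\emph{The random part.}
The entries of $N$ are independent, have mean zero and lie in $[-1,1]$.
Their variances are at most $S_{ijk}^2/(\zeta^2p)=S_{ijk}^2\sqrt n/\tau$, so they sum to at most $\sqrt n$ on each slice.
By Lemma~\ref{lem:noise}, $\sos N\lesssim1$ with high probability.
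Let $g=J^*N$, so that
\[
g_1=\sum_{i,j,k}N_{ijk}\,e_i\big(V(j)\circ W(k)\big)^\top .
\]
We apply Bernstein's inequality three times, using \eqref{eq:rows} and \eqref{eq:gram}.
\begin{enumerate}
\item A column of $g_1$ has terms of norm at most $\mu/n$ and variance at most $(\mu/n)^2n^{1.5}$. So its norm is $\lesssim n^{-1/4}$, and in case (I) we have $n^{-1/4}\le2/\sigma$.
\item A row of $g_1$ has terms of norm at most $\mu\sqrt{\tau/n}$ and variance at most $\mu^2\tau/\sqrt n$. So its norm is $\lesssim\sqrt\tau$.
\item In case (I), the variances of $N$ sum to at most $\sigma/\sqrt n$ on each fiber. The matrix $g_1$ has terms of norm at most $\mu$. Its two variances are at most $\mu^2\tau/\sqrt n\le\mu^2$ and $\norm{K_1}\sigma/\sqrt n\le4$. So $\norm{g_1}\lesssim1$.
\end{enumerate}
The same bounds hold for $g_2$ and $g_3$.
Thus in both cases $|J^*N|\lesssim1$ with high probability.

\emph{The large entries.}
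In case (I) all entries of $S$ are at most $\tau/\sqrt n=\zeta^2p$ in absolute value, so $H=0$.
In case (II), every slice of $H$ has $\ell_1$ norm at most $\tau/(\zeta p)=\zeta\sqrt n$.
So the entries of $J^*H$ are at most $\mu\zeta/\sqrt n$ in absolute value, and by \eqref{eq:rows} its rows have norm at most $\mu\zeta\sqrt\tau$.
Hence $|J^*H|\le\mu\zeta$.
The axioms $y_j^2\le6\mu/n$ alone prove in degree 4 that
\[
H(x,y,z)\le\sum_{i,j,k}\frac{|H_{ijk}|}{2\sqrt n}\big(x_i^2+n\,y_j^2z_k^2\big)\le\frac\zeta2\big(\norm x^2+6\mu\norm z^2\big).
\]
Setting $y=v_s$ gives $\norm{H(\cdot,v_s,\cdot)}\le4\mu\zeta$, and the other modes are symmetric.
So $\sos H\le4\mu\zeta$.
\end{proof}

\appendix

\section{Tensors with several incoherent decompositions}\label{sec:tight}

We prove Theorem~\ref{thm:tight} in this section.
A common random rotation makes any $n^{O(1)}$ unit vectors $O(\log n)$-incoherent with positive probability, and it preserves $\rho,\sigma,\kappa$.
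So we may ignore incoherence in the constructions.

\begin{proof}[Proof of part 1]
Let $F$ be a field whose size $q\ge4$ is a power of $2$, and let $n=q^4$.
Identify $[n]$ with the space of $2$-by-$2$ matrices over $F$.
Each of the $q+1$ lines through the origin of $F^2$ defines two planes in this space: the matrices whose columns lie in the line, and those whose rows lie in the line.
This gives two disjoint families of $q+1$ planes.
Within each family any two planes are complementary, and their nonzero elements partition the rank-one matrices.
Hence $\sum_\Pi\mathbf 1_\Pi$ is the same function for both families.

Fix nonzero $c_1,c_2,c_3\in F$ with $c_1+c_2+c_3=0$.
Take a plane $\Pi$, a coset $a+\Pi$ with a fixed representative $a$, and an additive character $\chi\colon\Pi\to\{\pm1\}$.
Define unit vectors supported on $a+\Pi$ by
\[
u(i)=\chi(c_1(i-a))/q,\qquad v(j)=\chi(c_2(j-a))/q,\qquad w(k)=\chi(c_3(k-a))/q .
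\]
For fixed $\Pi$, the $n$ choices of coset and character give an orthonormal basis in each mode.
By orthogonality of characters, the sum of the corresponding $n$ tensors $u\otimes v\otimes w$ has entries
\[
q^{-1}\cdot\mathbf 1[c_1i+c_2j+c_3k=0]\cdot\mathbf 1_\Pi(i-j).
\]
Here we used that the linear equation and $i-j\in\Pi$ put $i,j,k$ in the same coset.
Summing over either family therefore gives the same tensor.
The two decompositions have $r=(q+1)n$ terms each.
They share no term, because their vectors are supported on cosets of different planes.

It remains to compute the parameters of one family.
We have $UU^\top=(q+1)I$, so $\sigma=q+1$.
Cosets of different planes meet in exactly one point, so $\rho=q^{-2}$.
On their common support, $u(i)v(i)w(i)=q^{-3}$, and hence $v(i)w(i)=u(i)/q$.
It follows that $\iprod{v_s,v_t}\iprod{w_s,w_t}=q^{-2}\iprod{u_s,u_t}$ for $s\ne t$.
(Both sides vanish if $s$ and $t$ belong to the same plane.) Thus
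\[
K_1=I+q^{-2}(U^\top U-I)\succeq(1-q^{-2})I ,
\]
and likewise for $K_2$ and $K_3$.
So $\kappa\sigma^2\rho\le(q+1)/(q-1)\le5/3$.
\end{proof}

If we keep only $\lfloor q\sqrt{c_0/2}\rfloor$ planes of one family, then $\sigma$ equals this number and $\kappa\le2$.
The resulting $\Omega(n^{5/4})$ components satisfy (I).

\begin{proof}[Proof of part 2]
Let $n$ be a power of $2$.
Let $u_1,\dots,u_{2n}$ be the standard basis followed by the normalized Hadamard basis, and let $v_s=w_s=u_s$.
Then $r\rho^2=2$.
Let $h_s=1$ on the first basis and $h_s=-1$ on the second, so that $\sum_sh_s\,u_s\otimes u_s=I-I=0$.
For every vector $a$,
\[
\sum_su_s\otimes u_s\otimes u_s=\sum_s(u_s+h_sa)\otimes u_s\otimes u_s .
\]
For all sufficiently short $a$, normalizing the vectors on the right gives a decomposition with $r\rho^2\le3$ whose incoherence parameter is at most twice that of the left side.
\end{proof}

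The left side of the last example has $\sigma=2$, $\rho=n^{-1/2}$ and a singular $K_1$.
So the dependence on $\kappa$ in (I) cannot be dropped either, if the components are to be recovered.

\end{document}
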